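# An Exact Shrinkage Law for Importance Pruning in Federated Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lightweight federated split learning (FedSL), each client prunes the weights for which |weight × mini-batch gradient| is smallest, the server averages the pruned models, and the clients prune again. Existing analyses only bound the error of this loop. We ask which model it returns, and how that model depends on the number $K$ of clients. We answer this for wide noisy quadratic losses under a gradual sparsity schedule. One client returns unbiased weights on a random mask. Two or more clients select a deterministic mask, but they shrink every surviving weight. For uniform gradient noise, the mean shrinkage is exactly
$$\kappa_K=\frac{1}{K\ln\frac{K}{K-1}}$$
times that of a weighted Lasso with the same support. The same constant fixes the pruning threshold for a broad class of noise laws, including the Gaussian. The bias grows with $K$ and persists as the learning rate vanishes. A final phase with a frozen mask removes it.

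## I. Introduction

FedSL cuts a neural network in two, trains the first part in parallel on edge devices, and leaves the rest to a server [1]. To lighten the devices further, the authors in [2] let each client remove its weights of lowest first-order importance [3] under a cubic sparsity schedule [4]. Each client scores the weights with its own gradient. The masks therefore disagree, the average is denser than the target, and pruning is triggered again. In the experiments of [2], performance worsens as clients are added, although the bound proved there improves with $K$. The authors called for methods that do not depend on the number of clients.

Several parts of this loop have been studied. The authors in [5] documented the mini-batch variability of the score, and the authors in [6] showed empirically that mask disagreement harms federated training. The authors in [7] proved convergence up to a floor set by the pruning error, when each weight is averaged only over the clients that retain it. The recent guarantee in [8] has the same form. Sparsity-inducing penalties have been linked to adaptive dropout [9], learned mask probabilities [10] and label noise [11], all for a single learner. The authors in [12] asked how much of the regularization from masked updates survives averaging.

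However, these results do not identify the mask or the weights that the loop of [2] produces. To our knowledge, this question has not been considered. Our contributions are as follows:

- We determine the limiting mask. It is random for $K=1$, and it is a sharp threshold on an explicit saliency for every $K\ge2$.
- We determine the limiting pruning threshold, and the first two moments of the surviving weights. The moments are exact for uniform noise and have a controlled error otherwise. They show that more clients can do harm even when all data are identically distributed.
- We show that the bias need not vanish with the pruning rate, and that freezing the aggregated mask removes it for every $K\ge 2$.

## II. System Model

We consider $K$ clients that fine-tune $d$ client-side weights against a fixed server-side model. We use the noisy quadratic model [13],
$$F(\mathbf w)=\frac12\sum_{i=1}^d h_i(w_i-a_i)^2,$$
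and start from the trained dense model $\mathbf w_1=\mathbf a$. To isolate pruning, we aggregate in every round and omit dropout and quantization. Each round $t\in\{1,\dots,T\}$ of [2] then has three steps.

*1) Gradient computation:* Client $k$ obtains $g_{k,t,i}=h_i(w_{t,i}-a_i)+\sigma_i\xi_{k,t,i}$, where $\xi_{k,t,i}$ is mini-batch noise.

*2) Client-side pruning:* Its mask $\mathbf m_{k,t}$ removes the $\lceil\rho_td\rceil$ weights with the smallest scores $|w_{t,i}\,g_{k,t,i}|$. Here $\rho_t=\rho(t/T)$ and $\rho(u)=\rho_f(1-(1-u)^3)$, with $0<\rho_f<1$.

*3) Updating and aggregation:* With learning rate $\eta$, the server forms
$$\mathbf w_{t+1}=\frac1K\sum_{k=1}^K\mathbf m_{k,t}\odot(\mathbf w_t-\eta\,\mathbf g_{k,t}).\tag{1}$$

## III. Convergence Analysis

We fix $K$, let $d\to\infty$, and then let $T\to\infty$, under the following assumptions.

**Assumption 1.** The types $\theta_i=(a_i,h_i,\sigma_i)$ are i.i.d. in a compact subset of $(\mathbb R\setminus\{0\})\times(0,\infty)^2$.

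**Assumption 2.** The noises are i.i.d., sub-Gaussian and independent of the types. Their density $f$ is even and bounded. It is continuous and positive on an open interval containing $\pm h|a|/\sigma$ for all types.

For a given type, define
$$p(w)=\frac2\sigma f\Big(\frac{h(a-w)}{\sigma}\Big),\qquad p=p(0),\qquad s=\frac{h|a|}{p}.$$
We call $s$ the *saliency*. Let $\nu$ be the maximum of $|p(w)/p-1|$ over $w$ between $0$ and $a$. Uniform noise has $\nu=0$, and standard Gaussian noise has $\nu=e^{h^2a^2/(2\sigma^2)}-1$.

**Assumption 3.** The quantile function $\bar s$ of $s$ is continuous and strictly increasing on $[0,1]$.

**Assumption 4.** $S:=\eta T\to\infty$ and $\ln S=o(\ln T)$. This includes the usual strongly convex choice $\eta\asymp(\ln T)/T$.

The wide limit is described by one weight of random type $\theta$. It starts at $w_1=a$ and follows
$$w_{t+1}=\frac1K\sum_{k=1}^K\mathbf 1\{|w_tg_{k,t}|>\tau_t\}(w_t-\eta g_{k,t}),\qquad \mathbb P(|w_tg_{1,t}|\le\tau_t)=\rho_t.\tag{2}$$

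**Lemma 1.** Deterministic thresholds $\tau_t>0$ satisfying (2) exist. For fixed $T$ and $\eta$, system (1) can be coupled with $d$ independent copies of (2) so that the fraction of differing trajectories tends to zero in probability. In particular, $F(\mathbf w_t)/d\to\frac12\mathbb E[h(w_t-a)^2]$ in probability.

The weight is *alive* if $w_t\ne0$, and it *dies in round $t$* if $w_t\neq0=w_{t+1}$. Zero is absorbing. For an interval $J$ of rounds, put $\tau(J)=\sum_{t\in J}\tau_t$ and $\rho(J)=\sum_{t\in J}(\rho_t-\rho_{t-1})$.

**Lemma 2.** Uniformly in $t$ and $J$, we have $\tau_t=O(T^{-1/K})$ and $\mathbb P(\text{dies in }J)=\rho(J)+O(T^{-1/K})$.

*Proof:* See Appendix A for Lemmas 1 and 2. ∎

The thresholds are set by feedback and could oscillate on any time scale. The next three lemmas assume no regularity of them. In all three, $K\ge2$, $\kappa=\kappa_K$, the numbers $\varepsilon\in(0,1)$ and $z>0$ are fixed, and $T$ is large.

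**Lemma 3.** There is $c>0$ such that, whenever $|J|\le z/\eta$ and $\tau(J)\ge(1+\varepsilon)\kappa sz$,
$$\mathbb P(\text{dies in }J\mid\theta)\ge c\,\mathbb P(\text{alive at the start of }J\mid\theta)-T^{-10}.$$

**Lemma 4.** There are $\beta\in(0,1)$ and $C$ with the following property. Let $B$ be an interval of $r/\eta$ rounds with $\tau(B)\le\ell r$, and let $T^{-1/(4K)}\le\delta\le r\le1$. Define $b_{t+1}=(b_t+\tau_t-\eta\ell)_+$, with $b=0$ at the start of $B$. Call $t\in B$ *quiet* if $b_{t+1}\le\delta$ and at least $\varepsilon r/\eta$ rounds of $B$ precede $t$. If $\kappa s\ge\ell+\varepsilon$, then
$$\mathbb P(\text{dies in a quiet round}\mid\theta)\le C(\delta/r)^\beta+T^{-10}.$$

**Lemma 5.** Call $J$ *regular* if $|J|=\lfloor z/\eta\rfloor$ and the increments $\rho_t-\rho_{t-1}$ on $J$ differ by a factor of at most $1+\varepsilon$. Every regular $J$ satisfies
$$\kappa\,\mathbb E[s\mid\text{dies in }J]\le\tau(J)/z+C\varepsilon,$$
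where $C$ does not depend on $\varepsilon$ or $z$.

*Proof:* See Appendices B, C and D. ∎

**Theorem 1.** Let Assumptions 1–4 hold and $K\ge2$. Fix $u\in(0,1]$, and put $t_*=\lfloor uT\rfloor+1$ and $s_*=\bar s(\rho(u))$. Then, as $T\to\infty$:

(i) *Threshold.* For every $z>0$,
$$\sum_{t_*-z/\eta\le t<t_*}\tau_t\to\kappa_Ks_*z.$$

(ii) *Mask.* With probability tending to one, $w_{t_*}=0$ if and only if $s<s_*$.

(iii) *Weights.* On $\{s>s_*\}$, with $\lambda=\kappa_K|a|s_*/s$,
$$\mathbb E[w_{t_*}\mid\theta]=\operatorname{sign}(a)(|a|-\lambda)+O(\nu\lambda)+o(1),$$
$$\mathbb E[(w_{t_*}-a)^2\mid\theta]=\lambda^2+\frac{\lambda(|a|-\lambda)}{2K}+O(\nu\lambda|a|)+o(1).$$
The constants in $O(\cdot)$ are absolute, and $o(1)$ is in probability over $\theta$.

**Theorem 2.** Under the same assumptions with $K=1$,
$$\mathbb P(w_{t_*}\ne0\mid\theta)\to e^{-\Gamma/(\sigma|a|)},\qquad \mathbb E[(w_{t_*}-a)^2;\,w_{t_*}\ne0]\to0,$$
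where $\Gamma$ solves $\mathbb E\,e^{-\Gamma/(\sigma|a|)}=1-\rho(u)$.

**Corollary 1.** Let $K\ge2$. After round $T$, let all clients use the support of the aggregate as a fixed mask for $n$ rounds, with $\eta n\to\infty$. Then $F/d\to\frac12\mathbb E[ha^2;\,s<\bar s(\rho_f)]$, independently of $K$. If $h$ and $\sigma$ are constant and $f$ is unimodal, this is the smallest limiting loss of any model of sparsity $\rho_f$.

*Proof:* See Appendices E and F. ∎

**Remark 1.** For uniform noise, setting $\kappa_K=1$ in (ii) and (iii) gives the mean $\operatorname{sign}(a)(|a|-s_*p/h)_+$. This is the minimizer of the weighted Lasso
$$F(\mathbf w)+2f(0)s_*\sum_i|w_i|/\sigma_i .$$
As $K$ grows, $\kappa_K$ increases to $1$ and the variance vanishes. Many clients thus turn a cardinality constraint into an $\ell_1$ penalty.

**Remark 2.** Suppose the noise is uniform and all saliencies agree within a factor $1+\varepsilon$. Then every weight has limiting mean at most $(1-\kappa_K+\varepsilon)|a|$ in magnitude, where $1-\kappa_K\sim1/(2K)$. This holds for every $\rho_f>0$. Hence the limiting error admits no general bound that vanishes with the pruning rate.

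**Remark 3.** The following heuristic explains the constant. A client prunes a small weight with probability about $p\tau_t/|w|$, and this multiplies the aggregate by $1-1/K$. Per round, $|w|$ loses $p\tau_t$ on average, whereas $\ln|w|$ loses $p\tau_t/(\kappa_K|w|)$. The gradient adds $\eta h|a|/|w|$ to $\ln|w|$. Shrinkage is set by the drift of $|w|$, while survival is set by the drift of $\ln |w|$, as in Lamperti's representation [14].

## IV. Numerical Results

We evaluate the limits above; no training runs are reported. We take $h=\sigma=1$, uniform noise, and the rate $\rho_f=0.35$ used in [2]. The magnitudes $|a|$ are uniform on $[a_0,1]$, and we let $a_0\downarrow0$ in the formulas. Losses are relative to the best model of the same sparsity.

| $K$ | 1 | 2 | 5 | 20 | $\infty$ |
|---|---|---|---|---|---|
| Mask | random | optimal | optimal | optimal | optimal |
| Shrinkage relative to Lasso | 0 | 0.721 | 0.896 | 0.975 | 1 |
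| Loss after round $T$ | 4.42 | 5.11 | 5.99 | 6.42 | 6.57 |
| Loss after freezing | 4.42 | 1 | 1 | 1 | 1 |

Without freezing, the loss rises with $K$. This agrees in direction with the experiment in [2], which also involves effects omitted here. With freezing, two clients reach the optimum and one client does not.

## V. Conclusion

We identified the output of the prune-and-average loop of lightweight FedSL in the wide noisy quadratic model. Averaging makes the mask deterministic, but it shrinks the surviving weights by an amount governed by $\kappa_K$. The results are asymptotic and give no finite-size rates. They do not cover coupled coordinates, periodic aggregation, dropout, quantization, or learning rates polynomially larger than $1/T$.

## Appendix

By symmetry we take $a>0$. Constants $c,C>0$ never depend on $T$, on the type, or on the position of an interval, and $T$ is always large. Put $\gamma=1-1/K$ and let $U$ be uniform on $[\gamma,1]$. For $K\ge2$,
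$$\chi:=\mathbb E[1/U]=1/\kappa .$$

Given $w_t=w\neq0$ and $\tau_t=\tau$, the clients prune independently with probability $q=\mathbb P(|g|\le\tau/|w|)$. If $N$ of them prune, then
$$w_{t+1}=(1-N/K)w+\Delta,\qquad \Delta=-\frac\eta K\sum_{k\text{ keeps }w}g_k .$$

### A. Proof of Lemmas 1 and 2

Let $\pi_t=\mathbb P(w_t=0)$. Since the noise has a density, almost surely $w_{t+1}=0$ exactly when all clients prune. Hence $\pi_{t+1}\le\rho_t<\rho_{t+1}$. The only possible atom of the score in round $t+1$ is at zero, with mass $\pi_{t+1}$. By induction, positive thresholds exist.

Run (2) in each coordinate with the types and noises of (1). Suppose the two states agree outside $o(d)$ coordinates. By the law of large numbers, each client in (1) then has $\rho_td+o(d)$ scores at most $\tau_t$. This set of coordinates and the set that the client prunes are nested, so they differ in $o(d)$ elements. Induction gives the coupling. For fixed $T$, fourth moments are bounded uniformly in $d$, so the loss converges too. This proves Lemma 1.

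*Confinement.* Condition on $\theta$. By convexity and the sub-Gaussian bound,
$$\mathbb E[e^{-cw_{t+1}/\eta}\mid w_t=w]\le1+e^{-cw/\eta+ch(w-a)+Cc^2}.$$
For small $c$, the cases $w\le a/2$ and $w>a/2$ show that this is at most $2+(1-c')e^{-cw/\eta}$. Therefore
$$\mathbb P(w_t<-x\mid\theta)\le Ce^{-cx/\eta}.\tag{3}$$
Similarly, $M_t=\mathbb E\,e^{(w_t-a)/\sqrt\eta}$ satisfies $M_{t+1}\le1+e^{C\eta}M_t^{1-\eta h}$, so $M_t\le1/\eta$ by induction. Thus fourth moments are bounded uniformly, and with probability at least $1-T^{-10}$,
$$w_t\in\mathcal G:=[-\eta^{1/3},\,a+\eta^{1/3}]\quad\text{for all }t\le T+1.\tag{4}$$

*One-round estimates.* For $w\ne0$ in a fixed neighborhood of $[0,a]$, Assumption 2 gives
$$c\min(1,\tau/|w|)\le q\le C\tau/|w|,\qquad |\mathbb E\Delta-\eta h(a-w)|\le\eta\tau/|w|,\tag{5}$$
$$q|w|=\tau\,(p(w)+o_L(1))\quad\text{if }|w|>L\tau,\tag{6}$$
where $o_L(1)\to0$ uniformly as $L\to\infty$. Also $\mathbb E\Delta^2\le C\eta^2$, and independence of the clients gives $\mathbb E[N|w\Delta|]\le C\eta\tau$.

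*Thresholds.* Let $D_t=\rho_t-\pi_t=\mathbb E[q;\,w_t\neq0]$. Jensen's inequality gives $\pi_{t+1}-\pi_t=\mathbb E[q^K;\,w_t\ne0]\ge D_t^K$. Hence $D_{t+1}\le D_t-D_t^K+3/T$, and by induction
$$D_t\le(3/T)^{1/K}+3/T.$$
By (4) and (5), $D_t\ge c\min(1,\tau_t)$. Together with $0\le\rho_t-\pi_{t+1}\le D_t$, this proves Lemma 2. ∎

For fixed $L\geq 1$, call the weight *exposed* if $|w_t|\le L\tau_t$. By (5), a live exposed weight dies in that round with probability at least $(c/L)^K$. Thus
$$\mathbb E[\#\{t:0<|w_t|\le L\tau_t\}\mid\theta]\le CL^K.\tag{7}$$

### B. Proof of Lemma 3

We construct a bounded submartingale that forces exposure. We may assume that $z$ is as small as we wish: halve $\varepsilon$, cut $J$ into nearly equal parts, and keep the part with the largest threshold sum.

Let $J_0$ be the shortest initial part of $J$ with $\tau(J_0)\ge\varepsilon\kappa sz/4$. Let $J_1$ be the shortest following part with $\tau(J_1)\ge(1+\varepsilon/2)\kappa sz$. Both fit in $J$, since $\max_t\tau_t\to0$.

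*Step 1: Reaching size $O(z)$.* In $\mathcal G$, round $t$ has $N\ge1$ with conditional probability at least $c\tau_t$. Count these rounds in $J_0$, and also count every round after an exit from $\mathcal G$. The count dominates a sum of independent Bernoulli$(c\tau_t)$ variables. By Poisson approximation, it exceeds any fixed $n$ with probability bounded below.

Choose $n$ with $2a\gamma^n\le z$ for all types. We have $|w_{t+1}|\le\gamma^{\mathbf 1\{N\ge1\}}|w_t|+|\Delta|$. On (4), the law of large numbers for $|\xi|$ gives $\sum_{J_0}|\Delta|\le Cz$, outside an event of conditional probability $o(1)$. Hence the event
$$\{\text{alive at the start of }J,\ \ |w|\le C_1z\text{ at the start of }J_1\}$$
has probability at least $c\,\mathbb P(\text{alive at the start of }J\mid\theta)-T^{-10}$. Here $C_1$ does not depend on $z$. It remains to show that, from such a state, exposure in $J_1$ has probability bounded below.

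*Step 2: Record rounds.* Fix a small $\varepsilon_1>0$, and put
$$\mu=(1+\varepsilon_1)ha,\qquad A_t=(1-2\varepsilon_1)\,p\,\tau_t\,\mathbf 1\{\tau_t\ge\varepsilon_1\eta\}.$$
For $j\le t$ in $J_1$, define
$$R_{j,t}=\sum_{i=j}^tA_i\le Cz,\qquad b_{j,t}=\sum_{i=j}^t(\chi A_i-\eta\mu).$$
Call $t$ a *record* if $b_{j,t}\ge0$ for all such $j$.

If $\varepsilon_1$ is small relative to $\varepsilon$, the sum of $\chi A_i-\eta\mu$ over $J_1$ is at least $\varepsilon haz/4$. The running maximum of its partial sums increases only at records, and by at most $\chi A_t$. Therefore
$$\sum_{\text{records }t}A_t\ge2c_1z,\tag{8}$$
with $c_1>0$ independent of $z$.

*Step 3: A test function.* We use a random series of the kind that arises for additive-increase multiplicative-decrease processes [15]. Let $E_j$ be standard exponentials and let $\tilde U_j$ have density $K/(\chi v)$ on $[\gamma,1]$, all independent. Put
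$$Z=\frac1\chi\sum_{j\ge0}\tilde U_1\cdots\tilde U_jE_j,\qquad\phi_0(x)=\mathbb E\,e^{-xZ}.$$
Since $\mathbb EZ<\infty$, the function $\phi_0$ is convex, decreasing and $C^1$ on $[0,\infty)$. Splitting off the first term of $Z$ gives $(x+\chi)\phi_0(x)=\mathbb E[\phi_0(Ux)/U]$. Differentiating,
$$\phi_0(x)+(x+\chi)\phi_0'(x)+\mathbb E|\phi_0'(Ux)|=0.\tag{9}$$

For every $n$ we have $\phi_0(x)\le(1+\gamma^nx/\chi)^{-n}$. Hence $x|\phi_0'(x)|/\phi_0(x)$ is unbounded as $x\to\infty$. By (9), there is $X\ge4C_1/c_1$ with $\varepsilon_1\mathbb E|\phi_0'(UX)|\ge2\phi_0(X)$.

Let $\alpha=1-\phi_0(X)/2<1$. Let $\phi=\phi_0-\phi_0(X)$, extended to $x<0$ by its tangent line. We claim that
$$\alpha\phi(x)+(x+\chi)\phi'(x)+(1+\varepsilon_1)\mathbb E|\phi'(Ux)|\ge\tfrac12\phi_0(X)\quad\text{for }x\le X.\tag{10}$$
For $0\le x\le X$, (9) shows that the left side equals $\varepsilon_1\mathbb E|\phi_0'(Ux)|-\alpha\phi_0(X)-(1-\alpha)\phi_0(x)$. The claim follows because $|\phi_0'|$ decreases and $\phi_0\le1$. For $x<0$, the left side is at least its value at $0$.

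*Step 4: One round.* Let $\langle w\rangle=|w|$ for $|w|\ge H\eta$, and $\langle w\rangle=(w^2+H^2\eta^2)/(2H\eta)$ otherwise. This function is $1$-Lipschitz, and its derivative is $1/(H\eta)$-Lipschitz. Choose $w_0$ small, then $H$ large, then $L\ge2H/\varepsilon_1$ large. By (5), (6) and Taylor's inequality, every unexposed $w_j=w$ with $|w|\le w_0$ satisfies
$$\mathbb E[\langle w_{j+1}\rangle\mid\text{masks}]\le\langle(1-N/K)w\rangle+\eta\mu,\qquad \mathbb P(N\ge1)\ge(1+\varepsilon_1)\frac{KA_j}{\langle w\rangle}.\tag{11}$$
If $A_j>0$, then $|w|\ge2H\eta$, so $\langle(1-N/K)w\rangle\le\gamma\langle w\rangle$ whenever $N\ge1$.

For a record $t$ and $j\le t$, define
$$v_{j,t}(w)=R_{j,t}^{-\alpha}\Big[\phi\Big(\frac{\langle w\rangle-b_{j,t}}{R_{j,t}}\Big)\Big]_+,$$
and put $v_{j,t}=0$ for $j>t$. We show that every unexposed $w$ satisfies
$$\mathbb E[v_{j+1,t}(w_{j+1})\mid w_j=w]\ge v_{j,t}(w).\tag{12}$$

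We may assume that the right side is positive. Write $R=R_{j,t}$, $y=\langle w\rangle/R$, $x=y-b_{j,t}/R$ and $\omega=A_j/R$. Since $0\le b_{j,t}\le\chi R$, we have $-\chi\le x<X$ and $x\le y\le X+\chi$. Thus $|w|\le w_0$ if $z$ is small. Moreover, $\omega\le p(X+\chi)/L$, which is as small as we wish for large $L$. In particular, $j<t$.

Put $x'=(x+\chi\omega)/(1-\omega)$ and $y'=y/(1-\omega)$, and note that
$$\phi(x'-y'/K)-\phi(x')=\frac{y'}K\,\mathbb E|\phi'(x'-(1-U)y')|.$$
By (11) and Jensen's inequality given the masks, $R^\alpha$ times the left side of (12) is at least
$$(1-\omega)^{-\alpha}\Big[\phi(x')+(1+\varepsilon_1)\,\omega\,\mathbb E|\phi'(x'-(1-U)y')|\Big].$$
This equals $\phi(x)$ when $\omega=0$. As $\omega\to0$, it equals
$$\phi(x)+\omega\Big[\alpha\phi(x)+(x+\chi)\phi'(x)+(1+\varepsilon_1)\mathbb E|\phi'(x-(1-U)y)|+o(1)\Big],$$
uniformly in $x$ and $y$. Since $y\ge x$, we have $x-(1-U)y\le Ux$. As $|\phi'|$ is nonincreasing, (10) makes the bracket positive. This proves (12). The constants are chosen in the order $\varepsilon_1,X,w_0,H,L,z$.

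*Step 5: Optional stopping.* By (12), $V_j=\sum_{\text{records }t}A_tv_{j,t}(w_j)$ is a submartingale until exposure. It vanishes after $J_1$, and it is bounded because $\alpha<1$:
$$V_j\le\phi(-\chi)\int_0^{Cz}x^{-\alpha}dx.$$
Let $j$ be the first round of $J_1$. By (8), the values $A_t$ of the records with $R_{j,t}\ge c_1z$ sum to at least $c_1z$. Hence $|w_j|\le C_1z$ implies $V_j\ge c_1z(Cz)^{-\alpha}\phi(X/2)>0$.

Optional stopping now bounds the probability of exposure from below. An exposed weight is already dead, or it dies in that round with probability at least $(c/L)^K$. ∎

### C. Proof of Lemma 4

The hypothesis gives $p\chi\ell\le ha-p\chi\varepsilon$. Since $\mathbb EU^{-1-\beta}\to\chi$ as $\beta\to0$, we can choose $\beta,c_0>0$ and a bounded $\zeta$ with
$$\zeta\ge p\,\mathbb EU^{-1-\beta}+2c_0,\qquad\zeta\ell\le ha-2c_0.$$
Let $\psi(y)=y^{-\beta}$ for $y\ge\delta/2$, extended to the left by its tangent line. Then $|\psi'|\le C\delta^{-2}$, and $\psi'$ is $C\delta^{-3}$-Lipschitz.

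Put $Y_t=w_t+\zeta b_t+\delta$, which is at least $\delta/2$ on $\mathcal G$. The Lindley queue $b_t$ absorbs bursts of the threshold, because
$$Y_{t+1}\ge Y_t-Nw_t/K+\Delta+\zeta(\tau_t-\eta\ell).$$

Fix a live $w\in\mathcal G$ and drop the index $t$. We expand $\psi$ to first order in $\Delta+\zeta(\tau-\eta\ell)$. We also replace $\psi(Y-Nw/K)-\psi(Y)$ by $N[\psi(Y-w/K)-\psi(Y)]$, at a cost of $C\delta^{-3}w^2\mathbf 1\{N\ge2\}$. The one-round estimates give
$$\begin{aligned}\mathbb E\psi(Y_{t+1})-\psi(Y)\le{}&qw\,\mathbb E|\psi'(Y-(1-U)w)|\\&-|\psi'(Y)|\,(\mathbb E\Delta+\zeta\tau-\zeta\eta\ell)+C\delta^{-3}(\eta+\tau)^2.\end{aligned}$$
For small $w_0$ and large $L$, we bound the sum of the first two terms in three cases.

- Suppose $w\le w_0$ is unexposed. For $w>0$ we have $Y-(1-U)w\ge \max(UY,\delta)$, so (6) bounds the first term by $\zeta\tau|\psi'(Y)|$. For $w<0$ that term is negative. By (5), $\mathbb E\Delta\ge\eta(\zeta\ell+c_0)$. The sum is at most $-c\eta\,\psi(Y)^{1+1/\beta}$.
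- If $w>w_0$, the sum is at most $C(\eta+\tau)$, and $\psi(Y)\le C$.
- If $w$ is exposed, the sum is at most $C\delta^{-2}(\eta+\tau)$, and $\psi(Y)^{1+1/\beta}\le C\delta^{-2}$.

Restrict to paths that have stayed in $\mathcal G$ up to time $t$. On these paths, let $v_t=\mathbb E[\psi(Y_t);\,w_t\ne0]$, and let $d_t$ be the probability of death in round $t$. The three cases and Jensen's inequality yield
$$v_{t+1}+\psi(\zeta b_{t+1}+\delta)\,d_t\le v_t-c\eta\,v_t^{1+1/\beta}+e_t,\tag{13}$$
with $e_t\ge0$ and $\sum_{t\in B}e_t\le C_2$. The last bound uses (7), $\sum_B(\eta+\tau_t)\le C$, and $\delta^{-3}\max_t(\eta+\tau_t)\to0$.

The sequence $u_t=v_t+\sum_{j\ge t}e_j$ is nonincreasing. While $u_t\ge2C_2$, we have $v_t\ge u_t/2$, so $u_t^{-1/\beta}$ grows by at least $c\eta$ per round. After $\varepsilon r/\eta$ rounds, therefore, $u_t\le Cr^{-\beta}$.

Sum (13) from that round onward. In quiet rounds, $\psi(\zeta b_{t+1}+\delta)\ge c\delta^{-\beta}$. Hence $\sum_{\text{quiet}}d_t\le C(\delta/r)^\beta$, and (4) completes the proof. ∎

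### D. Proof of Lemma 5

Let $s_{\max}=\bar s(1)$. We may assume $\tau(J)/z\le\kappa s_{\max}$. The cubic schedule gives $\rho(J)\ge c(z/S)^3=T^{-o(1)}$. Hence the errors in Lemma 2, summed over $T^{o(1)}$ intervals, are $o(\rho(J))$.

*Choice of scale.* We use a standard energy-increment argument. Fix $M\ge1+5/\beta$ and a large integer $m$. For $1\le j\le m+1$, let $n_j$ be the largest power of two at most $S^{-M^j}/\eta$, and put $r_j=\eta n_j$. By Assumption 4, $r_j=T^{-o(1)}$.

Discard an $o(1)$ fraction of $J$, and partition the rest into nested blocks of lengths $n_j$. Let $\Lambda_j(t)$ be the average of $\tau/\eta$ over the level-$j$ block containing $t$. The time average of $\sqrt{\Lambda_j}$ is bounded and nonincreasing in $j$. For some $j\le m$, it therefore drops by at most $C/m$ from level $j$ to level $j+1$.

Consider a level-$j$ block with average $\Lambda$ and sub-block averages $\Lambda'$. By Cauchy–Schwarz,
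$$\big(\operatorname{avg}|\Lambda'-\Lambda|\big)^2\le8\Lambda^{3/2}\big(\sqrt\Lambda-\operatorname{avg}\sqrt{\Lambda'}\big).$$
Take $m=m(\varepsilon)$ large. By Markov's inequality, all but a fraction $\varepsilon$ of the blocks either have $\Lambda>\kappa s_{\max}$ or are *even*. Here even means that $\Lambda\le\kappa s_{\max}$ and $\operatorname{avg}|\Lambda'-\Lambda|\le\varepsilon^2$.

*Quiet rounds.* In an even block, apply Lemma 4 with $\ell=\Lambda+\varepsilon$, $r=r_j$ and $\delta=2\ell r_{j+1}$. Call a sub-block *busy* if some run of sub-blocks ending with it has $\sum(\Lambda'-\ell)>0$. As in Riesz's rising sun lemma, choosing such runs greedily from the right covers the busy sub-blocks by disjoint runs. Each run has length at most $\sum|\Lambda'-\Lambda|/\varepsilon$. Hence at most a fraction $\varepsilon$ of the sub-blocks are busy.

The queue satisfies $b_{t+1}=\max_{i\le t}\big(\sum_{i'=i}^t(\tau_{i'}-\eta\ell)\big)_+$. Extending each sum to whole sub-blocks shows that $b_{t+1}\le\delta$ outside the busy ones.

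*Counting deaths.* Each death in $J$ belongs to one of three classes.

1. It occurs in the discarded part, an exceptional block, a busy sub-block, or a sub-block meeting the first fraction $\varepsilon$ of its block. These intervals cover at most $4\varepsilon|J|$ rounds. By regularity and Lemma 2, this class has probability at most $C\varepsilon\rho(J)$.
2. It occurs in a quiet round of an even block, and $\kappa s\ge\Lambda+2\varepsilon$. There are at most $z/r_j$ blocks. By Lemma 4, this class has probability
$$O\big(r_j^{\beta(M-1)-1}+T^{-9}\big)=O(S^{-4})=o(\rho(J)).$$
3. It satisfies $\kappa s\le\Lambda+2\varepsilon$, where $\Lambda$ is the average of its block.

Each block $B$ has death probability at most $(1+2\varepsilon)\rho(J)|B|/|J|$. Summing $\kappa s$ over the three classes gives $\kappa\,\mathbb E[s;\text{dies in }J]\le(\tau(J)/z+C\varepsilon)\rho(J)$. Dividing by $\mathbb P(\text{dies in }J)=(1+o(1))\rho(J)$ proves the lemma. ∎

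### E. Proof of Theorem 1

Write $\rho_J$ for the target sparsity in the last round of $J$.

*Step 1: Upper bound.* For fixed $z,\varepsilon$ and large $T$, every $J$ with $|J|\le z/\eta$ satisfies
$$\tau(J)\le\kappa z\,(\bar s(\rho_J)+\varepsilon).\tag{14}$$
Otherwise, Lemma 3 applies with a fixed margin to all types with $s\le\bar s(\rho_J)+\varepsilon/2$. These types have mass at least $\rho_J+c$, by uniform continuity of $\bar s$. The dead mass is at most $\rho_J$. The probability of death in $J$ is then bounded below, whereas Lemma 2 shows that it tends to zero.

*Step 2: The mask.* Fix $v<u$, and cut the first $vT$ rounds into windows of $\lfloor1/\eta\rfloor$ rounds, omitting an incomplete last window. For every $\varepsilon$, these windows are eventually regular. Any event $A$ satisfies $\mathbb E[s;A]\ge\int_0^{\mathbb P(A)}\bar s$. Hence Lemmas 2 and 5 give
$$\sum_J\rho(J)\tau(J)\ge\kappa\int_0^{\rho(v)}\bar s(x)\,dx-o(1)=\kappa\sum_J\rho(J)\bar s(\rho_J)-o(1).$$
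Together with (14), this shows that $\sum_J\rho(J)\,|\tau(J)-\kappa\bar s(\rho_J)|\to0$. Since $\rho(J)\ge c/S$, all but $o(S)$ windows have $\tau(J)\ge\kappa(\bar s(\rho_J)-\varepsilon)$.

Choose $v'<v<u$ with $\bar s(\rho(v'))\ge s_*-\varepsilon$. At least $cS$ windows between $v'T$ and $vT$ have $\tau(J)\ge\kappa(s_*-2\varepsilon)$. Applying Lemma 3 to each of them gives
$$\mathbb P(\text{alive after round }\lceil vT\rceil,\ s\le s_*-3\varepsilon)\le e^{-cS}+T^{-9}=o(S^{-3}).\tag{15}$$
Thus $\mathbb P(w_{t_*}\neq0,\ s<s_*)\to0$. Since $\mathbb P(w_{t_*}=0)\le\rho(u)=\mathbb P(s<s_*)$, part (ii) follows.

*Step 3: Lower bound.* Cut the $z/\eta$ rounds before $t_*$ into windows of $\lfloor z'/\eta\rfloor$ rounds, where $z'=\varepsilon^2z/4$. The windows ending at least $\varepsilon z/\eta$ rounds before $T$ are regular, and they cover all but a fraction $2\varepsilon$ of these rounds.

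Each such window has death probability at least $cS^{-3}$. By (15), $\mathbb E[s\mid\text{dies in }J]\ge s_*-4\varepsilon$. Lemma 5 then gives $\tau(J)\ge z'(\kappa s_*-C\varepsilon)$. Summing over the windows and using (14) proves (i).

*Step 4: Moments.* Condition on a type with $s>s_*$, and let $\mu_t^{(n)}=\mathbb E[w_t^n\mid\theta]$. The complement of (4) is negligible, since fourth moments are bounded. Write
$$\mu^{(1)}_{t+1}=(1-\eta h)\mu^{(1)}_t+\eta ha-p\tau_t+e_t.$$
The error $e_t$ has four sources.

- States $w_t>L\tau_t$ contribute at most $(\nu p+o_L(1)+o(1))\tau_t+\eta/L$, by (5) and (6).
- States $w_t<-L\tau_t$ contribute at most $C\tau_te^{-cL\tau_t/\eta}+\eta/L\le C\eta/L$, by (3).
- Live exposed states contribute $o(1)$ in total, by (7).
- The state $w_t=0$ contributes at most $C(\eta+\tau_t)\,\mathbb P(w_{t_*}=0\mid\theta)$. The last factor tends to zero in probability, by (ii).

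By (i), the measure with mass $\tau_t$ at each point $\eta(t_*-t)$, $t<t_*$, converges on bounded intervals to $\kappa s_*$ times Lebesgue measure. Unroll the recursion over $z/\eta$ rounds, and let $T$, $L$ and $z$ tend to infinity in this order. Since $p\kappa s_*/h=\lambda$, we obtain
$$|\mu_t^{(1)}-(a-\lambda)|\le\nu\lambda+o(1),$$
uniformly for $t\le t_*$ within any fixed multiple of $1/\eta$ of $t_*$.

For the second moment, $\mathbb E(1-N/K)^2=1-(2-1/K)q+O(q^2)$. The one-round estimates therefore give, on $\mathcal G$,
$$\mathbb E[w_{t+1}^2\mid w_t=w]=w^2+2\eta h(a-w)w-(2-\tfrac1K)qw^2+O((\eta+\tau_t)^2).$$
We have $|qw^2-p\tau_tw|\le(\nu pa+o_L(1)+o(1))\tau_t$. This follows from (6) when $w>L\tau_t$, and from $|w|=o(1)$ otherwise. Unrolling in the same way gives
$$\mu^{(2)}_{t_*}=\Big(a-\lambda+\frac\lambda{2K}\Big)(a-\lambda)+O(\nu\lambda a)+o(1).$$
Expanding $(w_{t_*}-a)^2$ proves (iii). ∎

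### F. Proof of Theorem 2 and Corollary 1

For $K=1$, a live weight coincides with the unpruned iterate. The deviation of that iterate from $a$ is sub-Gaussian with variance proxy $C\eta$. It therefore stays below $\eta^{1/3}$ throughout, with probability at least $1-T^{-10}$.

Lemma 2 gives $\tau_t=O(1/T)$. By (6), the conditional death probability is $(1+o(1))\,2f(0)\tau_t/(\sigma a)$. Hence the survival probability is $e^{-\Gamma_T/(\sigma a)}+o(1)$, uniformly in the type, where $\Gamma_T=2f(0)\sum_{t<t_*}\tau_t$. By Lemma 2, its mean tends to $1-\rho(u)$. This forces $\Gamma_T\to\Gamma$ and proves Theorem 2.

With a frozen mask, each surviving weight follows ordinary averaged stochastic gradient descent. Its expected squared error after $n$ rounds is at most $Ce^{-2\eta hn}+C\eta\to0$. The limiting loss then follows from Theorem 1(ii). If $h$ and $\sigma$ are constant and $f$ is unimodal, then $s$ is strictly increasing in $|a|$. The mask then removes the smallest magnitudes, which is optimal. ∎
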